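# How Equity Constraints Can Force an Epidemic: Sharp Bounds for Variance Constrained Social Distancing Games

Claude

*Autonomous unpublished manuscript*

## Summary

Kordonis, Lagos and Papavassilopoulos introduced a social distancing game in which the players share a bound on the variance of their costs. They found numerically that the bound slows the epidemic and helps the vulnerable players. We determine how badly this can fail when both types of players value social contact equally.

Let $\gamma>1$ be the ratio of the two infection costs and $\kappa>1$ the ratio of the largest to the smallest activity level. Let $q$ be the infection probability of a fully distancing player at a Nash equilibrium where some non-vulnerable players distance. Consider any profile with no larger variance at which distancing remains optimal for the vulnerable. There, this probability is at most the root $\Pi(q)\in(0,1)$ of $\gamma p-1+(1-p)^\kappa=(\gamma-1)q$. The bound is sharp for all $\gamma,\kappa,q$. We construct finite-horizon games that have constrained equilibria, and in which *every* profile with less than the Nash variance nearly attains the bound and harms every player. As $q\to0$, $\Pi(q)$ has order $q$, $\sqrt q$ or $1$, according as $\kappa<\gamma$, $\kappa=\gamma$ or $\kappa>\gamma$.

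We also treat epidemics that run to completion, in games where distancing is dominant. A variance bound can force a major outbreak from some subcritical Nash equilibrium if and only if $\kappa>\gamma$ and $w\gamma^2(\gamma-2)<1-w$. Here $w$ is the non-vulnerable players' share of the reproduction number.

## 1 Introduction

An epidemic distributes its burden unevenly, and its course depends on the choices of people who bear very different risks. Compartmental models [2] describe the spread of the disease, and game-theoretic models [3] describe the choices. It is natural to ask what happens when the players also care about the inequality of the outcome.

Kordonis, Lagos and Papavassilopoulos [1] model this concern as a shared bound on the variance of the costs, in an SIR game with vulnerable and non-vulnerable players. They define a Generalized Nash Equilibrium (GNE) for this non-convex constraint. From their numerical study they conclude that the constraint always benefits the vulnerable players and reduces the prevalence of the disease. We are not aware of any published proof of these conclusions, or of any published bound on how far they can fail.

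Equality can also be reached by harming those who are better off. This is Parfit's levelling down objection [4]. It has been discussed for lockdowns [5], for surveys of health inequality aversion [6] and for fair machine learning [7]. Worst-case losses from fairness have been quantified for allocation problems [8, 9], and we borrow that point of view. For epidemics, Jia et al. [10] study numerically the cost of an unfairness penalty in a centrally controlled SIR model.

In an epidemic, levelling down has a feedback. Non-vulnerable players can narrow the gap in costs by accepting more risk. They then infect vulnerable players, which widens the gap again. In this work we find how far this process can go, assuming that both types value social contact equally.

* Theorem 1 bounds the risk of a fully distancing player. It requires that some non-vulnerable players distance at the Nash equilibrium. It also requires that, under the constraint, the vulnerable either prefer to distance or are on average no more active than the others.
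* Theorem 2 shows that the bound is sharp, even for the best feasible profile. In particular, an arbitrarily small required reduction of the variance can raise the infected fraction from below $\varepsilon$ to above $1-\varepsilon$.
* Theorem 3 treats an infinite horizon, in games where distancing is dominant. It gives an exact criterion for a variance bound to be able to force a major outbreak from a subcritical Nash equilibrium.

The lower bounds hold for all feasible profiles, so no refinement of the GNE concept avoids them.

Section 2 recalls the model and Section 3 treats the Nash equilibrium. Section 4 contains the sharp bound, Section 5 the infinite horizon and Section 6 two examples. The longer proofs are collected in the Appendix.

## 2 Mathematical Model

We use the model of [1]. There is a continuum of players, non-vulnerable ($j=1$) or vulnerable ($j=2$), with masses $n_1,n_2>0$ and infection costs $G_2>G_1>0$. Each player chooses a constant activity level in $[u_m,u_M]$, where $0<u_m<u_M$. Put
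$$\gamma=G_2/G_1,\qquad \kappa=u_M/u_m .$$
After rescaling, $n_1+n_2=1$, $G_1=1$, $G_2=\gamma$, and the action set is $[1,\kappa]$. A *profile* is a pair $\mu=(\mu_1,\mu_2)$ of probability measures on $[1,\kappa]$, with means $\bar u_1,\bar u_2$. The Dirac measure at $u$ is $\delta_u$.

The epidemic evolves according to
$$\dot S_{ju}=-ruS_{ju}I^f,\qquad \dot I_{ju}=ruS_{ju}I^f-\alpha_jI_{ju},\qquad I^f=\sum_j n_j\int uI_{ju}\,\mu_j(du),$$
with $r,\alpha_j>0$, $I_{ju}(0)=I_0\in(0,1)$ and $S_{ju}(0)=S_0:=1-I_0$. Define
$$y(t)=r\int_0^tI^f,\qquad P(z)=1-S_0e^{-z},\qquad \Phi_j(y)=\int uP(uy)\,\mu_j(du).$$
Then $1-S_{ju}=P(uy)$ and $I_{ju}=P(uy)-\alpha_j\int_0^tI_{ju}$. Hence the contribution $y_j$ of type $j$ to $y=y_1+y_2$ is nondecreasing and solves
$$\dot y_j=rn_j\Phi_j(y)-\alpha_jy_j,\qquad y_j(0)=0. \tag{1}$$
Let $R_j=rn_j/\alpha_j$. Then $R=R_1+R_2$ is the reproduction number when everybody plays $1$, and (1) gives
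$$0\le \sum_j\dot y_j/\alpha_j=\sum_jR_j\Phi_j(y)-y. \tag{2}$$

For a horizon $T$, write $F=F(\mu)=y(T)$. By (2), $F\le\kappa R$. The horizon in [1] is finite. We also allow $T=\infty$, in which case $F$ is the unique positive root of the final size equation
$$F=R_1\Phi_1(F)+R_2\Phi_2(F). \tag{3}$$
The root is unique because the right side is concave and positive at $0$.

A player using $u$ is infected with probability $P(uF)$. We call
$$\pi(\mu)=P(F(\mu))$$
the *risk* of $\mu$. It is the smallest infection probability that any player can secure.

**Assumption 1:** Both types value social contact equally, as in Examples 1 and 3 of [1]. That is, for some $s_1,s_2\ge0$ the costs are
$$J_j(u,\mu)=G_jP(uF)-\sigma u,\qquad \sigma=s_1\bar u_1+s_2\bar u_2 .$$

This assumption holds throughout. Let $\bar J_j$ and $\mathrm{Var}_j$ be the mean and variance of $J_j(\cdot,\mu)$ under $\mu_j$, and let $D=\bar J_2-\bar J_1$ be the *gap*. The variance of the costs in the whole population is
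$$V=n_1\mathrm{Var}_1+n_2\mathrm{Var}_2+n_1n_2D^2. \tag{4}$$

## 3 Nash Equilibrium

A profile $\mu^*$ is a Nash equilibrium if each $\mu_j^*$ is concentrated on the minimizers of $J_j(\cdot,\mu^*)$. We mark its quantities with a star and write $q=\pi(\mu^*)$.

**Lemma 1.** *If $\mu^*$ is a Nash equilibrium with $\mu_1^*(\{1\})>0$, then $D^*=(\gamma-1)q$ and $V^*=n_1n_2(D^*)^2$.*

*Proof:* The action $1$ minimizes $J_1$. It also minimizes $J_2$, because $J_2-J_1=(\gamma-1)P(uF^*)$ increases in $u$. So the two types have the constant costs $q-\sigma^*$ and $\gamma q-\sigma^*$. $\square$

**Definition 1.** A game is *distancing-dominant* if $\partial_uJ_1(u,\mu)>0$ for all $u$ and $\mu$.

In such a game $\partial_uJ_2>0$ as well, so the unique Nash equilibrium is $(\delta_1,\delta_1)$. Any game becomes distancing-dominant when $s_1,s_2$ are small enough. Indeed, $\partial_uJ_1=S_0Fe^{-uF}-\sigma$, and since $\Phi_j\ge I_0$, the value $F$ lies between positive constants that do not depend on $\mu$.

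The next lemma shows that extra activity of the non-vulnerable players acts at least like a speed-up of time.

**Lemma 2.** *Let $y^*$ be the trajectory of $(\delta_1,\delta_1)$ on $[0,\infty)$, and let $b=R_1\alpha_{\min}/(R\alpha_{\max})$. The trajectory of any profile satisfies*
$$y(t)\ge y^*(\lambda t),\qquad \lambda=1+b(\bar u_1-1).$$

*Proof:* Let $K_j(t)=R_j(1-e^{-\alpha_jt})$ and $K=K_1+K_2$. By concavity, $K_1\ge bK$ and $\lambda K(t)\ge K(\lambda t)$. Thus $H:=\bar u_1K_1+K_2$ satisfies $H(t)\ge K(\lambda t)$.

We have $\Phi_1\ge\bar u_1P$ and $\Phi_2\ge P$. Solving (1) and integrating by parts gives
$$y(t)\ge\int_0^tH'(t-\tau)P(y(\tau))\,d\tau=H(t)I_0+\int_0^tH(t-\tau)\,dP(y(\tau)).$$
The last expression is monotone in $H$. Therefore
$$y(t)\ge\int_0^t\lambda K'(\lambda(t-\tau))\,P(y(\tau))\,d\tau .$$
The function $\tilde y(t)=y^*(\lambda t)$ satisfies this relation with equality. Since $0\le K'\le r$ and $P$ is increasing and $1$-Lipschitz, we get $(\tilde y-y)_+(t)\le\lambda r\int_0^t(\tilde y-y)_+$. Gronwall's inequality gives $\tilde y\le y$. $\square$

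## 4 The Variance Constrained Game

A profile is *feasible* for the bound $C$ if $V\le C$. The following equilibrium notion is Definition 1 of [1].

**Definition 2.** A profile $\mu$ is a *GNE* for the bound $C$ in either of two cases:

(i) $V(\mu)<C$ and $\mu$ is a Nash equilibrium;

(ii) $V(\mu)=C$ and, for each $j$ and each probability measure $\nu$,
$$\int J_j(u,\mu)(\nu-\mu_j)(du)<0\ \Longrightarrow\ \frac{d}{d\varepsilon}\Big|_{0^+}V\big(\mu_j+\varepsilon(\nu-\mu_j),\mu_{-j}\big)>0 .$$

### 4.1 An Upper Bound on the Risk

For $v>1$ define
$$h_v(p)=\gamma p-1+(1-p)^v,\qquad p\in[0,1].$$
This function is strictly convex, with $h_v(0)=0$ and $h_v(1)=\gamma-1$. For $x\in[0,1)$, let $\Pi(x)\in[0,1)$ be the largest root of
$$h_\kappa(p)=(\gamma-1)x .$$
By convexity, $h_\kappa<(\gamma-1)x$ on $(0,\Pi(x))$ and $h_\kappa>(\gamma-1)x$ on $(\Pi(x),1]$. The function $\Pi$ is continuous and increasing, and $\Pi(x)>x$ for $x>0$.

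**Theorem 1.** *Let $T\le\infty$ and $\theta\in[0,1]$, and let $\mu^*$ be a Nash equilibrium with $\mu_1^*(\{1\})>0$. Let $\mu$ satisfy $V(\mu)\le\theta^2V^*$. Assume that the action $1$ minimizes $J_2(\cdot,\mu)$, or that $\bar u_2\le\bar u_1$. Then*
$$\pi(\mu)\le\Pi(\theta q).$$

*Proof:* Let $\bar P_j=\int P(uF)\,\mu_j(du)$. Under the first assumption, $\bar J_2\ge\gamma\pi-\sigma$ and $\bar J_1\le\bar P_1-\sigma$. Under the second, we use $D=\gamma\bar P_2-\bar P_1+\sigma(\bar u_1-\bar u_2)$. In both cases
$$D\ge\gamma\pi-\bar P_1. \tag{5}$$
Also $1-\bar P_1\ge S_0e^{-\kappa F}\ge(1-\pi)^\kappa$, so $D\ge h_\kappa(\pi)$. By (4) and Lemma 1, $D\le\theta(\gamma-1)q$. $\square$

In a distancing-dominant game, (5) holds for every profile.

### 4.2 Constructing Equilibria

Let $\mu^v=(\delta_v,\delta_1)$ and $\Delta(v)=D(\mu^v)$. With $p=1-e^{-F(\mu^v)}$,
$$\Delta(v)=(\gamma-1)I_0+S_0h_v(p)+\sigma(v-1),\qquad V(\mu^v)=n_1n_2\Delta(v)^2. \tag{6}$$
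Under the conditions below, the first profile on this path that meets the constraint is an equilibrium against all mixed deviations.

**Proposition 1.** *For every $\beta>0$ there is $\eta=\eta(\gamma,\kappa,\beta)>0$ with the following property. Consider a distancing-dominant game with $T\le\infty$ and $I_0+s_1+s_2\le\eta$, and let $0\le d<D^*$. Suppose that $v$ is the smallest action with $\Delta(v)=d$, and that $F(\mu^v)\ge\beta$. Then $\mu^v$ is a GNE for $C=n_1n_2d^2$.*

*Proof:* Given in Appendix A. $\square$

### 4.3 The Bound Is Sharp

**Theorem 2.** *Fix $\gamma,\kappa>1$, $n_1,q\in(0,1)$ and $\varepsilon>0$. Fix $\theta\in[0,1)$ with $\Pi(\theta q)>q$, which holds for all $\theta$ close to $1$. There is a distancing-dominant game with these $\gamma,\kappa,n_1$, with $T<\infty$, $s_1,s_2>0$ and Nash risk $q$, such that:*

*(i) Every profile with $V(\mu)<V^*$ satisfies $\pi(\mu)>\Pi(\theta q)-\varepsilon$.*

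*(ii) In every such profile all players are strictly worse off: $J_j(u,\mu)>J_j(1,\mu^*)$ for all $j$ and $u$.*

*(iii) A GNE exists for every $C\in[\theta^2V^*,V^*)$.*

*Proof:* Given in Appendix B. $\square$

**Corollary 1.** *Fix $\gamma,\kappa,n_1,q$. Consider all distancing-dominant games with these values, and all bounds $C<V^*$ that admit a GNE. The supremum of the largest GNE risk and the supremum of the smallest GNE risk both equal $\Pi(q)$. As $q\to0$,*
$$\Pi(q)\sim\begin{cases}\dfrac{\gamma-1}{\gamma-\kappa}\,q,&\kappa<\gamma,\\[2mm] \sqrt{2q/\gamma},&\kappa=\gamma,\\[1mm] \Pi(0)>0,&\kappa>\gamma .\end{cases}$$

*Proof:* Combine Theorem 1 with Theorem 2, letting $\theta\uparrow1$ and $\varepsilon\downarrow0$. The asymptotics follow from convexity and the expansion $h_\kappa(p)=(\gamma-\kappa)p+\kappa(\kappa-1)p^2/2+O(p^3)$. $\square$

**Corollary 2.** *Let $\kappa>\gamma$ and $\varepsilon>0$. There is a finite-horizon game that has a GNE for every $C\ge0$, and whose unique Nash equilibrium infects a fraction less than $\varepsilon$. Every profile with $V<V^*$ infects more than a fraction $\Pi(0)-\varepsilon$ of the vulnerable players and more than a fraction $\gamma\Pi(0)-\varepsilon$ of the others.*

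*Proof:* Apply Theorem 2 with $\theta=0$, a small $q$ and tolerance $\varepsilon/(2\gamma)$. By (5), $V<V^*$ implies $\bar P_1>\gamma\pi-(\gamma-1)q$. For $C\ge V^*$ the Nash equilibrium is itself a GNE. $\square$

For fixed $\gamma$, we have $\gamma\Pi(0)\to1$ as $\kappa\to\infty$. For fixed $\kappa$, we have $\Pi(0)\to1$ as $\gamma\downarrow1$, so almost the whole population can be forced into infection.

**Remark 1.** Parts (i) and (ii) of Theorem 2 are not specific to the variance, since their proof uses only $D<D^*$. If $D\ge D^*$, the centered distribution of the costs dominates the Nash one in the convex order. To see this, average within each type and then scale by $D^*/D$. So (i) and (ii) hold for every translation invariant inequality index that is monotone in this order, such as the range, the mean absolute deviation or Gini's mean difference.

## 5 Epidemics That Run to Completion

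The games of Theorem 2 have $R>1$, so their Nash equilibrium only postpones most of the outbreak beyond $T$. They also use a large removal rate $\alpha_1$. We now show that a forced outbreak needs neither feature.

In this section $T=\infty$, $R<1$, and the games are distancing-dominant. Then $F^*=Rq$ and $q\le I_0+F^*$. Moreover $s_1+s_2=\sigma^*<F^*$ by Definition 1. Hence
$$q\le\frac{I_0}{1-R},\qquad s_1+s_2\le\frac{I_0}{1-R}. \tag{7}$$
In particular, the Nash epidemic vanishes with its seed. Put
$$w=R_1/R,\qquad N(x)=wx^2+1-w .$$
If $\alpha_1=\alpha_2$, then $w=n_1$.

**Lemma 3.** *In this setting:*

*(a) If $V(\mu)\le\theta^2V^*$ with $\theta\in[0,1]$, then $1-\pi(\mu)\le1/\big(RN(\gamma-\theta(\gamma-1))\big)$.*

*(b) If $R\le1/\gamma$ and $V(\mu)<V^*$, then $1-\pi(\mu)<1/\big(RN(\gamma)\big)$.*

*Proof:* By (3), $F\ge F^*$ and so $\pi\ge q$. Write $\mathbb E$ for the expectation over $u\sim\mu_1$.

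(a) Let $x=\gamma-\theta(\gamma-1)$. Since $D\le\theta(\gamma-1)\pi$, inequality (5) gives $\bar P_1\ge x\pi$. By concavity, $u\ge P(uF)/\pi$. Hence $\Phi_1(F)\ge\mathbb E[P(uF)^2]/\pi\ge x^2\pi$. As $\Phi_2(F)\ge\pi$, equation (3) gives $F\ge RN(x)\pi$. The claim follows from $F\le-\ln(1-\pi)\le\pi/(1-\pi)$.

(b) Let $p=1-e^{-F}$, $p^*=1-e^{-F^*}$, $t=p-p^*\ge0$ and $X=1-e^{-uF}$. From $D<D^*$ and (5) we get $\mathbb EX>p+(\gamma-1)t$. Since $u\ge X/p$,
$$\Phi_1(F)\ge\frac{I_0\,\mathbb EX+S_0(\mathbb EX)^2}{p}>\pi+(\gamma-1)t\left[2S_0+\frac{I_0+S_0(\gamma-1)t}{p}\right].$$
Next, $\gamma p^*\le\gamma Rq\le q=I_0+S_0p^*$, so $I_0\ge S_0(\gamma-1)p^*$. The bracket is therefore at least $S_0(\gamma+1)$. Using $\pi=q+S_0t$ in (3), we obtain
$$RN(\gamma)S_0t<F-F^*=\ln\Big(1+\frac t{1-p}\Big)\le\frac t{1-p}.$$
Thus $t>0$ and $1-\pi=S_0(1-p)<1/(RN(\gamma))$. $\square$

**Theorem 3.** *Fix $\gamma,\kappa>1$ and $n_1,w\in(0,1)$. Consider distancing-dominant games with these values and $T=\infty$, and the condition*
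$$\kappa>\gamma\qquad\text{and}\qquad w\gamma^2(\gamma-2)<1-w. \tag{8}$$

*(i) Suppose that (8) holds. Then there are $R<1$, $\beta>0$ and $\theta_0>0$ such that, for all sufficiently small $I_0$ and every $C\in[0,\theta_0^2V^*]$, a GNE exists and every feasible profile has $\pi\ge\beta$. If also $w(\gamma+1)>1$, this can be achieved for every $C\in[0,V^*)$.*

*(ii) Suppose that (8) fails, and let $R<1$ and $\beta>0$. Then, for all sufficiently small $I_0$, every bound that admits a feasible profile admits one with $\pi<\beta$.*

*Proof:* Given in Appendix C. $\square$

**Remark 2.** Part (ii) says that the constraint does not force a major outbreak. It does not say that every GNE avoids one.

## 6 Examples

**Example 1:** Example 3 of [1] has $\gamma=10$ and $\kappa=1.6$, and about $40\%$ of its non-vulnerable players distance at the Nash equilibrium. Since $h_\kappa(p)\ge(\gamma-\kappa)p$, every profile covered by Theorem 1 has risk at most $\frac{15}{14}q$. So that example lies in the regime where the constraint can raise the risk only slightly.

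Now keep $\gamma=10$ and allow actions in $[0.05,1]$, so that $\kappa=20$. Then $\Pi(0)\approx0.082$. Corollary 2 gives games in which any reduction of the variance infects more than $8\%$ of the vulnerable and $80\%$ of the non-vulnerable players, although the Nash epidemic is arbitrarily small.

**Example 2:** Take the values $r=5/16$, $\alpha_1=\alpha_2=1/8$, $n_1=0.8$, $u_m=0.5$ and $u_M=0.8$ from [1]. After rescaling, $R=0.625$, $w=0.8$ and $\kappa=1.6$. Let $T=\infty$ and $\gamma=1.4$, and let $s_1,s_2$ be small enough for the game to be distancing-dominant.

By (7), the Nash equilibrium infects a fraction at most $8I_0/3$. Since $R<1/\gamma$ and $RN(\gamma)=1.105$, Lemma 3(b) shows that every profile with $V<V^*$ infects more than $9.5\%$ of each type, however small $I_0$ is.

Such profiles exist. As $I_0\to0$, $F(\mu^\kappa)$ tends to the positive root of
$$F=0.8(1-e^{-1.6F})+0.125(1-e^{-F}).$$
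At $F=0.48$ the right side is below $0.477$, so the root is below $0.48$. Also $h_\kappa(1-e^{-0.48})<-0.002$. By convexity, (6) and (7), we get $\Delta(\kappa)<0$ for small $I_0$. For small $I_0$, Proposition 1 then gives a GNE for every $C\in[0,V^*)$.

## 7 Conclusion

The benefits of equity constraints observed in [1] do not extend to all parameter values. For distancing-dominant games, the worst-case risk under a bound below the Nash variance is exactly $\Pi(q)$, and it can be approached by all feasible profiles at once. It stays proportional to the Nash risk precisely when $u_M/u_m<G_2/G_1$. For completed epidemics in such games, condition (8) decides whether a major outbreak can be forced from a subcritical equilibrium.

We have not bounded the risk when the two types value social contact differently, or when all non-vulnerable players are fully active at the Nash equilibrium. It also remains open whether every feasible variance bound admits a GNE.

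## Appendix A. Proof of Proposition 1

The vulnerable players have no profitable deviation. So consider a deviation $\nu$ of the non-vulnerable players. Write $F=F(\mu^v)$ and
$$k(u)=J_1(u,\mu^v)-J_1(v,\mu^v),\qquad A=S_0(\gamma e^{-F}-ve^{-vF}).$$
We must show that $\int k\,d\nu<0$ implies that the derivative of $V$ is positive.

**Step 1: $A\ge0$ if $\eta$ is small.** This is clear for $v\le\gamma$. Otherwise put $p=1-e^{-F}$, and note that $A$ has the sign of $h_v'(p)$. By strict convexity, the continuous function $ph_v'(p)-h_v(p)$ has a positive minimum $c_0$ on the compact set $\gamma\le v\le\kappa$, $1-e^{-\beta}\le p\le1$. Since $\Delta(v)\ge0$ and $\sigma\le\kappa\eta$, equation (6) gives $h_v(p)\ge-c_0$ for small $\eta$. Hence $h_v'(p)\ge0$.

**Step 2: the derivative of $F$.** There is a finite nonnegative measure $\omega$ on $[0,F]$ such that, with
$$f(u)=\int uP(uy)\,\omega(dy),$$
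the derivative of $F$ in the direction $\nu-\delta_v$ is $\int(f(u)-f(v))\,\nu(du)$, and $\frac{d}{dv}F(\mu^v)=f'(v)$.

For $T<\infty$, linearize (1). Either perturbation enters only the first equation, through the variation of $rn_1\int uP(uy(t))\,\mu_1(du)$. The linearized system has off-diagonal entries $rn_j\Phi_j'(y)\ge0$, so its transition matrix is nonnegative. The variation of constants formula gives a nonnegative weight on $[0,T]$, and $\omega$ is its image under $t\mapsto y(t)$.

For $T=\infty$, differentiate (3). Then $\omega$ is an atom at $F$ of mass $R_1/(1-\sum_jR_j\Phi_j'(F))$. The denominator is positive because the right side of (3) is concave and positive at $0$.

**Step 3: the derivative of $V$.** In the direction $\nu-\delta_v$, the derivative of $\mathrm{Var}_1$ is $\int k^2d\nu$, and $\mathrm{Var}_2$ stays zero. The derivative of $D$ is $\int g\,d\nu$, where
$$g(u)=A\,(f(u)-f(v))+s_1(v-1)(u-v)-k(u).$$
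By (4), the derivative of $V$ is
$$n_1\int k^2\,d\nu+2n_1n_2d\int g\,d\nu. \tag{9}$$
Direct differentiation also gives $\Delta'(v)=g'(v)$. Since $\Delta>d$ on $[1,v)$, we have $g'(v)\le0$.

**Step 4: $g$ is a convex function of $k$.** We have $0<k'\le S_0Fe^{-uF}$ and $k''=-S_0F^2e^{-uF}$, so $k''/k'\le-F$. A function $\varphi$ with $\varphi'>0$ is convex in $k$ whenever $\varphi''/\varphi'\ge k''/k'$. This holds for $\varphi(u)=u$. It also holds for $\varphi(u)=uP(uy)$ with $0\le y\le F$, because
$$\varphi''+y\varphi'=y(1+S_0e^{-uy})\ge0 .$$
Since $A\ge0$ and $\omega\ge0$, the function $g$ is convex in $k$.

As $g(v)=k(v)=0$, the tangent inequality gives $g(u)\ge\frac{g'(v)}{k'(v)}k(u)$ for all $u$. Suppose that $\int k\,d\nu<0$. Then $\int g\,d\nu\ge0$ and $\int k^2d\nu>0$, so (9) is positive. $\square$

## Appendix B. Proof of Theorem 2

We choose the rates first, then a small $I_0$, which determines $T$. Last we choose $s_1,s_2>0$ small, in particular so that the game is distancing-dominant.

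**Step 1: the rates.** Choose
$$\max\{q,\Pi(\theta q)-\varepsilon\}<p_1<p_2<p_3<\Pi(\theta q),$$
and put $z_i=-\ln(1-p_i)$ and $R=z_2/p_2$. The function $\psi(y)=R(1-e^{-y})-y$ is strictly concave and vanishes at $0$ and $z_2$. It is positive between these points, and negative and decreasing beyond $z_2$. Take $r=1$, and choose $\alpha_1,\alpha_2$ so that
$$R_1+R_2=R,\qquad \kappa R_1<|\psi(z_3)|/2 .$$

**Step 2: the horizon.** Let $I_0\le q/2$, and put
$$F^*=\ln\frac{S_0}{1-q},\qquad z_0=\ln\frac{1-q/2}{1-q}>0 .$$
Then $P(F^*)=q$ and $z_0\le F^*<z_1$. By (2),
$$\dot y^*\ge\alpha_{\min}\big(RP(y^*)-y^*\big)=\alpha_{\min}\big(\psi(y^*)+RI_0e^{-y^*}\big).$$
So $y^*$ reaches $F^*$ in finite time, and we let $T$ be this time. The Nash risk is then $q$. While $y^*\in[z_0,z_1]$ we have
$$\dot y^*\ge c:=\alpha_{\min}\min_{[z_0,z_1]}\psi>0,$$
and $c$ does not depend on $I_0$. On the other hand, (1) gives $\dot y^*\le P(y^*)\le I_0+y^*$. Hence $T\ge\ln(1+z_0/I_0)$, which tends to infinity as $I_0\to0$.

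**Step 3: parts (i) and (ii).** Let $\mu$ be any profile with $F\le z_1$. By Lemma 2, $y^*$ stays in $[F^*,F]\subset[z_0,z_1]$ during $[T,\lambda T]$. Therefore
$$F-F^*\ge cbT(\bar u_1-1).$$
Since $\partial_uP(uF)\le Fe^{-F}\le1$, we have $\bar P_1\le\pi+(\bar u_1-1)$. Since $S_0\ge1/2$, we have $\pi-q\ge\frac12e^{-z_1}(F-F^*)$. Inserting both in (5) gives
$$D\ge(\gamma-1)\pi-(\bar u_1-1)\ge D^*+\Big[\tfrac12(\gamma-1)e^{-z_1}cbT-1\Big](\bar u_1-1).$$
For small $I_0$ the bracket is nonnegative, so $D\ge D^*$.

By (4), $V<V^*$ implies $D<D^*$. It therefore implies $F>z_1$ and $\pi>p_1$, which proves (i). If $\kappa(s_1+s_2)<p_1-q$, then also
$$J_j(u,\mu)\ge J_j(1,\mu)=G_j\pi-\sigma>G_jq\ge J_j(1,\mu^*),$$
which proves (ii).

**Step 4: part (iii).** Let $F=F(\mu^\kappa)$. By (2), $F\le\kappa R_1+RP(F)$. For small $I_0$ this gives
$$\psi(F)\ge-\kappa R_1-RI_0>\psi(z_3),$$
so $F<z_3$. Lemma 2 gives $F\ge z_0$.

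Thus $1-e^{-F}$ lies in $[1-e^{-z_0},p_3]$, a compact subinterval of $(0,\Pi(\theta q))$ that does not depend on $I_0$. On this interval the maximum of $h_\kappa$ is strictly below $\theta(\gamma-1)q=\theta D^*$. By (6), $\Delta(\kappa)<\theta D^*$ when $I_0,s_1,s_2$ are small.

Since $\Delta(1)=D^*$, each $d\in[\theta D^*,D^*)$ is attained by $\Delta$ at a smallest action $v$. Step 3 gives $F(\mu^v)>z_1$. Proposition 1, with $\beta=z_1$, shows that $\mu^v$ is a GNE for $C=n_1n_2d^2$. $\square$

## Appendix C. Proof of Theorem 3

**Preliminaries.** For a pure profile $(\delta_{u_1},\delta_{u_2})$, the root of (3) is continuous and increasing in both actions. As $I_0\downarrow0$, it decreases to the largest root $F^0$ of
$$F=R\big[wu_1(1-e^{-u_1F})+(1-w)u_2(1-e^{-u_2F})\big]. \tag{10}$$
Let $\mathcal R=R(wu_1^2+(1-w)u_2^2)$. The right side of (10) is strictly concave, has slope $\mathcal R$ at zero, and is at most $\mathcal R(1-e^{-F})$. So $F^0>0$ if and only if $\mathcal R>1$, and $F^0\to0$ as $\mathcal R\downarrow1$. This is the classical threshold property [2]. By (7), $q$, $V^*$ and $\sigma$ all tend to zero with $I_0$.

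Let $\ell(p)=-\ln(1-p)/p=\sum_{m\ge0}p^m/(m+1)$. For $0\le p<1/\gamma$ define
$$U(p)=\gamma\frac{\ell(\gamma p)}{\ell(p)},\qquad M(p)=w\gamma^2\frac{\ell(\gamma p)}{\ell(p)^2}+\frac{1-w}{\ell(p)} .$$
Suppose that $F>0$ and $p=1-e^{-u_2F}$. The condition of equal limiting costs, $1-e^{-u_1F}=\gamma p$, says that $p<1/\gamma$ and $u_1/u_2=U(p)$. In that case the right side of (10) equals $Ru_2^2M(p)F$. Note that $U(0)=\gamma$, that $U(p)>\gamma$ for $p>0$, and that
$$M(0)=N(\gamma),\qquad 2M'(0)=w\gamma^2(\gamma-2)-(1-w).$$

**Part (i).** By (8), there is a small $\hat p>0$ with $v:=U(\hat p)<\kappa$ and $M(\hat p)<N(\gamma)$. Choose $R<1$ with
$$RM(\hat p)<1<RN(\gamma).$$
The profile $\mu^v$ has $\mathcal R=RN(v)>1$, so $F^0>0$. At $F=-\ln(1-\hat p)$, the right side of (10) is $RM(\hat p)F<F$. Hence $0<1-e^{-F^0}<\hat p$.

Since $h_v(0)=h_v(\hat p)=0$, strict convexity gives $h_v(1-e^{-F^0})<0$. By (6), $\Delta(v)<0$ for small $I_0$. So $\Delta$ takes every value in $[0,D^*)$.

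Choose $\theta_0\in(0,1)$ with $RN(\gamma-\theta_0(\gamma-1))>1$. Lemma 3(a) gives $\beta>0$, independent of $I_0$, such that $V\le\theta_0^2V^*$ implies $\pi\ge\beta$. Then $F\ge\pi-I_0\ge\beta/2$ for small $I_0$, and Proposition 1 supplies the equilibria.

If $w(\gamma+1)>1$, then $N(\gamma)>\gamma$, so we may also require $R<1/\gamma$. Using Lemma 3(b) in place of Lemma 3(a) covers every $C<V^*$.

**Part (ii).** Suppose the statement is false. Then there is a sequence of games with $I_0\to0$, and of bounds that admit feasible profiles, such that every feasible profile has $\pi\ge\beta$. Since $q\to0$, eventually $C<V^*$. Pick a feasible profile in each game.

If $\kappa\le\gamma$, Theorem 1 gives $\pi\le\Pi(q)\to0$, a contradiction. So $w\gamma^2(\gamma-2)\ge1-w$, and in particular $\gamma>2$.

*Claim: $M(p)>N(\gamma)$ for $0<p<1/\gamma$.* Using $\ell\ge1$ and then the convexity of $\ell$,
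$$M(p)-N(\gamma)\ge\frac{w\gamma^2}{\ell(p)^2}\Big[\ell(\gamma p)+(\gamma-2)\ell(p)-(\gamma-1)\ell(p)^2\Big]\ge\frac{w\gamma^2(\gamma-1)}{\ell(p)^2}\Big[\ell(2p)-\ell(p)^2\Big].$$
The coefficient of $p^m$ in $\ell(p)^2$ is $\sum_{i=0}^m\frac1{(i+1)(m-i+1)}\le1$. In $\ell(2p)$ it is $2^m/(m+1)\ge1$, strictly for $m\ge2$. This proves the claim.

Pass to a subsequence along which the profiles converge weakly and $F$ converges. The limit $F$ is positive, since $\pi\ge\beta$. The cost functions converge uniformly to the strictly increasing functions $G_j(1-e^{-uF})$, and $V\to0$. So the limit is a pure profile $(u_1,u_2)$ with equal costs, and it satisfies (10). With $p=1-e^{-u_2F}$, this means
$$u_1/u_2=U(p)>\gamma,\qquad Ru_2^2M(p)=1 .$$
The claim and $u_2\ge1$ give $RN(\gamma)<1$. Also $\mathcal R>1$, $u_1\le\kappa$ and $u_2<\kappa/\gamma$, which give $RN(\gamma)(\kappa/\gamma)^2>1$. Hence $t=(RN(\gamma))^{-1/2}$ lies in $(1,\kappa/\gamma)$. The point $(\gamma t,t)$ is therefore interior to $[1,\kappa]^2$, and it lies on the curve $\mathcal R=1$.

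Move slightly along this curve to an interior point whose ratio of actions is $a>\gamma$. Then multiply both actions by a factor slightly above $1$, and call the result $(u_1',u_2')$. For this profile, $p'=1-e^{-u_2'F^0}$ is positive and as small as we wish. Since $h_a'(0)=\gamma-a<0$, we can arrange that $p'<\beta$ and $h_a(p')<0$.

As $I_0\to0$, the gap of this profile tends to $h_a(p')$, and its risk tends to a limit at most $p'$. So eventually it has $D<0$ and $\pi<\beta$. On the segment of pure profiles from $(1,1)$ to $(u_1',u_2')$, the gap starts at $D^*>0$ and therefore vanishes somewhere. At that point $V=0$, and $\pi<\beta$ by monotonicity. This profile is feasible for every bound, which is a contradiction. $\square$
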